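# Two Groups Suffice but Cannot Be Found: Hardness of Split Decisions in Dual Aggregation for Cutting-Stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Iterative Inner Dual Approximation (2IDA) of Porumbel and Clautiaux partitions the dual variables of a column generation model into groups. Within each group, the dual values must be an affine function of the item weights. Groups are split heuristically until the resulting bound reaches the column generation optimum. With $n$ item types, $\lceil n/2\rceil$ groups always suffice. We ask how much better an efficient splitting rule can do on instances that admit a very coarse exact aggregation.

For every fixed $\varepsilon\in(0,1)$, we prove that it is NP-hard to distinguish two kinds of cutting-stock instances. In the first kind, the optimum is reached with two (non-contiguous) groups, and also with at most $n^{\varepsilon}$ weight intervals. In the second kind, every partition into at most $n^{1-\varepsilon}$ groups misses the optimum by at least one bin. The result holds with polynomially bounded capacity and demands and with at most three items per pattern, so that pricing is easy. Unless P = NP, no polynomial splitting rule is therefore within a factor $n^{1-\varepsilon}$ of the least number of iterations needed to close the gap. This exponent is best possible.

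## 1 Introduction

Column Generation (CG) often needs many iterations to produce a useful dual bound. Porumbel and Clautiaux [13, 14] address this difficulty by restricting the dual polytope. Their method, 2IDA, divides the items into $k$ groups and describes the dual values of each group by a slope and an intercept. Every such restriction gives a valid lower bound. The method starts from one group and splits one group per iteration.

The benefit depends on reaching the optimum while $k$ is still much smaller than $n$. Section 3.4 of [13] identifies the split decision as crucial and proposes rules based on weight spreads and on a reference dual solution. Further rules use dual-feasible functions. None comes with a guarantee relative to the best sequence of splits. One would like a rule that finds a reasonably small exact aggregation whenever a very small one exists.

We show that no polynomial rule has this property unless P = NP. Even when two groups give the exact optimum, one cannot in general find $n^{1-\varepsilon}$ groups that give the optimum after rounding up. The obstruction survives several natural extensions of the method. Groups may be arbitrary sets, earlier splits may be undone, and affine functions may be replaced by polynomials of any fixed degree. The algorithm may even be handed an optimal packing and an optimal dual solution.

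Section 2 recalls the model, states the result and discusses related work. Section 3 builds a linear system that has a simple 0/1 solution in one case and only widely spread solutions in the other. Section 4 embeds this system in the optimal dual face of a cutting-stock instance. Section 5 completes the proof and examines its tightness, and Section 6 concludes.

## 2 Context, Main Result and Related Work

### 2.1 The Aggregated Dual Model

A cutting-stock instance consists of a capacity $C$ and $n$ items with distinct weights $w_i\le C$ and demands $b_i$, all positive integers. A pattern is a vector $\mathbf a\in\mathbb Z_+^n$ with $\mathbf w^\top\mathbf a\le C$. The Gilmore–Gomory bound [6] is

$$
\mathrm{OPT}_{\mathrm{CG}}=\max\{\mathbf b^\top\mathbf y:\ \mathbf y\in\mathcal P\},\qquad 
\mathcal P=\{\mathbf y\ge \mathbf 0:\ \mathbf a^\top\mathbf y\le 1\text{ for every pattern }\mathbf a\}. \tag{2.1}
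$$

For a partition $G=\{I^1,\dots,I^k\}$ of the items, the aggregated bound of [13] is

$$
\mathrm{lb}(G)=\max\{\mathbf b^\top\mathbf y:\ \mathbf y\in\mathcal P,\ \ y_i=\alpha^jw_i+\beta^j\ \text{ for } i\in I^j,\ \ \alpha^j,\beta^j\in\mathbb R\}. \tag{2.2}
$$

**Definition 1.** A partition $G$ is *exact* if $\mathrm{lb}(G)=\mathrm{OPT}_{\mathrm{CG}}$. It *closes the gap* if $\lceil\mathrm{lb}(G)\rceil=\lceil\mathrm{OPT}_{\mathrm{CG}}\rceil$. It is an *interval partition* if each group consists of consecutive items in the order of weights.

The optimality test of 2IDA compares rounded lower and upper bounds, so it can succeed only when the current partition closes the gap. Model (2.2) allows any partition, while the rules of [13] produce interval partitions. Every interval partition with $k$ groups can be reached by $k-1$ splits at weight thresholds.

### 2.2 Statement of the Result

We reduce from the NP-complete Exact Cover problem [5]: given a family of subsets of a finite set, decide whether some subfamily partitions that set.

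**Theorem 1.** *Fix $\varepsilon\in(0,1)$. A deterministic polynomial algorithm maps each Exact Cover instance to a cutting-stock instance with the following properties.*

1. *The capacity and the demands are bounded by a polynomial in $n$, whose degree depends on $\varepsilon$. All weights lie in $(C/4,C/2)$. The algorithm also returns an optimal solution of (2.1) and a packing with exactly $\mathrm{OPT}_{\mathrm{CG}}$ bins.*
2. *If an exact cover exists, there is an exact partition with two groups, and an exact interval partition with at most $n^{\varepsilon}$ groups.*
3. *If no exact cover exists, every partition $G$ with at most $n^{1-\varepsilon}$ groups satisfies $\mathrm{lb}(G)\le\mathrm{OPT}_{\mathrm{CG}}-1$. This remains true if the affine functions in (2.2) are replaced by polynomials of degree at most $n^{\varepsilon/14}$.*

### 2.3 Related Work

The closest work is [13], with its journal version [14]. Proposition 6 of [13] shows that one group has asymptotic worst-case ratio $1/2$. We know of no earlier hardness result for choosing the groups in (2.2). Kreinovich and Shpak [10] prove NP-hardness for a different notion, the aggregability of dynamical systems.

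Our problem also differs from fitting lines to a *given* dual vector. That task is solved greedily for intervals, and is approximable within $O(\log n)$ by set covering for arbitrary groups. The hardness in Theorem 1 comes from the choice among optimal dual solutions.

Section 3 is related to the search for sparse solutions of linear systems, studied by Arora, Babai, Stern and Sweedyk [2] and by Amaldi and Kann [1]. Polynomial-factor NP-hardness for the related nearest codeword problem was obtained recently in a report by OpenAI; see Gao [4] for an account. The reduction in [16] uses tables of polynomial labels and recovers a solution from short lists. We claim no novelty for this general scheme. We need a version with nonnegative real variables, guaranteed feasibility and tolerance to inverse-polynomial errors, and we prove it in full. It combines locally consistent distributions in the style of Sherali and Adams [15], the list-recovery argument of [12, 7, 8], and a self-composition of the kind used in [2].

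Embedding general linear systems into special linear programs is also a known theme; see De Loera and Onn [3]. Our embedding has two additional tasks. It must place a 0/1 solution on two lines in the (weight, dual value) plane, and it must prevent spread solutions from lying on few lines. This is the main new construction.

## 3 Linear Systems with Concentrated or Spread Solutions

Throughout, $s\ge4$ is a fixed integer. Constants in $O(\cdot)$ may depend on $s$.

**Definition 2.** A *sum system* has two constants $x_0=0$ and $x_1=1$, further nonnegative variables, and equations
$$x_c=x_{i_1}+\dots+x_{i_\ell}\qquad(\ell\ge1).$$
We call $x_c$ the *head* and the $x_{i_j}$ the *terms*. Every variable occurs in some equation, and an empty sum is written as $x_0$. The *length* is the total number of terms. A *$\gamma$-solution* is a nonnegative vector with $x_0=0$ and $x_1=1$ that satisfies each equation up to an error of $\gamma$.

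### 3.1 Encoding by Polynomials

Take an Exact Cover instance with elements numbered from $0$. Let $m=2^L\ge 2$ be at least the number of elements and the number of sets. Add empty sets until there are exactly $m$ sets. We may take $m$ larger than any given constant.

Choose a prime $q$ with $(2sm)^s\le q\le 2(2sm)^s$. In particular, $q\ge m^2$ and $q\ge 2m$. Represent a set $A$ by the polynomial $\sum_{j\in A}X^j\in\mathbb F_q[X]$. Let $f_1,\dots,f_m$ represent the given sets, and let $\tau$ represent the ground set. All these polynomials have degree less than $m$. Since $q>m$, an exact cover exists if and only if $\tau$ is a subset sum of $f_1,\dots,f_m$.

For $p\in\mathbb F_q$, let $W_p=\{p,p+1,\dots,p+s-1\}$. We identify $\mathbb F_q^{W_p}$ with $\mathbb F_q^s$ in this order, and write $f|_S$ for the vector of values of $f$ on $S$. The next statement is the standard argument of [12, 7, 8], with additive shifts.

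**Proposition 1.** *Let $T\subseteq\mathbb F_q^s$ with $|T|<q^{s-1}$. Fewer than $q^s$ polynomials $f$ of degree less than $m$ satisfy $f|_{W_p}\in T$ for at least $q/2$ values of $p$.*

*Proof.* Put $d=\lceil q/(2sm)\rceil$. Then $d^s\ge q^{s-1}>|T|$, so some nonzero polynomial $Q(Y_1,\dots,Y_s)$, of degree less than $d$ in each variable, vanishes on $T$. For $f$ as in the statement,
$$Q\big(f(X),f(X+1),\dots,f(X+s-1)\big)$$
has at least $q/2$ roots and degree at most $s(d-1)(m-1)<q/2$. It is therefore the zero polynomial.

The Artin–Schreier polynomial $X^q-X-1$ is irreducible over $\mathbb F_q$. In the field $\mathbb F_q[X]/(X^q-X-1)$ we have $f(X+j)=f^{q^j}$. Thus $f$ is a root in this field of $Q(Z,Z^q,\dots,Z^{q^{s-1}})$. As $d\le q$, this univariate polynomial is nonzero and has degree less than $q^s$. Distinct polynomials $f$ give distinct field elements because $m\le q$. ∎

### 3.2 One Block of Equations

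Arrange $f_1,\dots,f_m$ at the leaves of a complete binary tree of height $L$, and put $r=4s$. A *table* is a family of variables indexed by a finite set. Table $A$ is the *image* of table $A'$ under a map $\phi$ if $A(c)=\sum_{\phi(c')=c}A'(c')$ for all $c$. These are equations of the form allowed by Definition 2.

A *block* has an input $z$, two variables $z'$ and $\theta$, and the following tables, where $S$ ranges over the subsets of $\mathbb F_q$ of size at most $2r+1$:

- $\psi_i$, indexed by $\{0,1\}$, for each leaf $i$;
- $\sigma_{\nu,S}$, indexed by $\mathbb F_q^S$, for each node $\nu$;
- $\pi_{\nu,S}$, indexed by $\mathbb F_q^S\times\mathbb F_q^S$, for each internal node $\nu$.

A *probe* is a pair $(\nu,p)$ of a node and a field element. There are $(2m-1)q\le q^2$ probes. For each probe and each $c\in\mathbb F_q^s$, the block has one more variable $\rho_{\nu,p}(c)$, called an *outlet*. The equations are as follows.

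- **(B1)** Each table $\psi$, $\sigma$, $\pi$ sums to $z'$.
- **(B2)** For a leaf $i$, the table $\sigma_{i,S}$ is the image of $\psi_i$ under $x\mapsto xf_i|_S$.
- **(B3)** If $\nu$ has children $\nu',\nu''$, then $\sigma_{\nu',S}$, $\sigma_{\nu'',S}$ and $\sigma_{\nu,S}$ are the images of $\pi_{\nu,S}$ under the maps sending $(c',c'')$ to $c'$, $c''$ and $c'+c''$, respectively.
- **(B4)** For $S'\subset S$, the table $\pi_{\nu,S'}$ is the image of $\pi_{\nu,S}$ under restriction.
- **(B5)** At the root, $\sigma_{\mathrm{root},\{p\}}(c)=x_0$ whenever $c\ne\tau(p)$.
- **(B6)** For each probe, $\rho_{\nu,p}(c)=\sigma_{\nu,W_p}(c)+\theta$ for all $c$, and $z=\sum_c\rho_{\nu,p}(c)$.

The length of a block is at most $q^t$ for an integer $t$ depending only on $s$. Define

$$
R=q^t,\qquad \delta=\tfrac18(100s)^{-L},\qquad \omega=\frac{\delta}{20R},\qquad \gamma=\omega^t. \tag{3.1}
$$

Each table has at most $R$ entries, so $q^s\le R$. Since $L=\log_2m$, we have $1/\gamma=R^{O(1)}$ and $R=m^{O(1)}$.

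Below, distances between probability distributions are total variation distances. Taking images does not increase them.

**Proposition 2.** *Suppose that all tables $\psi,\sigma,\pi$ are probability distributions and that:*

- *each image relation in (B2)–(B4) holds up to distance $\delta$;*
- *$\sigma_{\mathrm{root},\{p\}}(\tau(p))\ge1-\delta$ for all $p$;*
- *some $T\subseteq\mathbb F_q^s$ with $|T|<q^{s-1}$ has $\sigma_{\nu,W_p}(T)\ge1-\delta$ for all probes.*

*Then an exact cover exists.*

*Proof.* Put $\zeta_j=(100s)^j\delta$. We construct, for each node $\nu$ of height $j$, a distribution $\mu_\nu$ on the subset sums of the leaves below $\nu$ such that

$$
|\operatorname{supp}\mu_\nu|<q^s,\qquad \operatorname{dist}(\sigma_{\nu,S},\,\mu_\nu|_S)\le\zeta_j\quad\text{whenever }|S|\le r+1. \tag{3.2}
$$

Here $\mu_\nu|_S$ is the law of $f|_S$ for $f\sim\mu_\nu$. At a leaf, take the image of $\psi_i$ under $x\mapsto xf_i$. Now let $\nu$ have height $j\ge1$ and children $\nu',\nu''$, and write $\zeta=\zeta_{j-1}\ge\delta$.

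*Separating the supports.* Two distinct polynomials of degree less than $m$ agree at $r$ independent uniform points with probability at most $(m/q)^r\le q^{-2s}$. Fewer than $q^{2s}$ unordered pairs lie within $\operatorname{supp}\mu_{\nu'}$ or within $\operatorname{supp}\mu_{\nu''}$. Hence there is a set $S^*$ of size at most $r$ such that $f\mapsto f|_{S^*}$ is injective on each support. Choose left inverses
$$F':\mathbb F_q^{S^*}\to\operatorname{supp}\mu_{\nu'},\qquad F'':\mathbb F_q^{S^*}\to\operatorname{supp}\mu_{\nu''}.$$
Let $\tilde\mu$ be the image of $\pi_{\nu,S^*}$ under $(c',c'')\mapsto F'(c')+F''(c'')$. It is supported on subset sums of the leaves below $\nu$.

*Comparing with the tables.* Fix $S$ with $|S|\le r+1$, and draw $(c',c'')$ from $\pi_{\nu,S\cup S^*}$. For $p\in S$, relations (B4), (B3) and (3.2) show that the law of $c'|_{S^*\cup\{p\}}$ is within $2\delta+\zeta\le3\zeta$ of $\mu_{\nu'}|_{S^*\cup\{p\}}$. Therefore $c'(p)=F'(c'|_{S^*})(p)$ except with probability at most $3\zeta$. The same holds for $c''$.

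Put $f=F'(c'|_{S^*})+F''(c''|_{S^*})$. By a union bound, $(c'+c'')|_S=f|_S$ except with probability at most $6(r+1)\zeta$. The law of $(c'+c'')|_S$ is within $2\delta$ of $\sigma_{\nu,S}$, and the law of $f$ is within $\delta$ of $\tilde\mu$. Consequently,
$$\operatorname{dist}(\sigma_{\nu,S},\tilde\mu|_S)\le(6r+9)\zeta .$$

*Reducing the support.* Taking $S=W_p$ gives $\Pr_{f\sim\tilde\mu}[f|_{W_p}\notin T]\le(6r+10)\zeta$ for every $p$. The polynomials with $f|_{W_p}\notin T$ for more than half of all $p$ thus have total probability at most $2(6r+10)\zeta<1$. Let $\mu_\nu$ be $\tilde\mu$ conditioned on the remaining polynomials. Proposition 1 bounds its support. The error in (3.2) is at most
$$(6r+9)\zeta+2(6r+10)\zeta=(72s+29)\zeta\le\zeta_j .$$
This completes the induction.

At the root, $\Pr_{f\sim\mu_{\mathrm{root}}}[f(p)\ne\tau(p)]\le\zeta_L+\delta\le1/4$ for every $p$. If $\tau$ were outside the support, the average of these probabilities would be at least $1-m/q\ge1/2$. So $\tau$ is a subset sum. ∎

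**Proposition 3.** *Suppose that no exact cover exists. If nonnegative values with input $z>0$ satisfy each equation of a block up to an error of $\omega z$, then at least $q^{s-1}$ outlets have value at least $\omega z$.*

*Proof.* Scale so that $z=1$, and suppose the conclusion fails. Let $T$ consist of those $c$ for which $\rho_{\nu,p}(c)\ge\omega$ for some probe. Then $|T|<q^{s-1}$. For $c\notin T$, (B6) gives $\sigma_{\nu,W_p}(c)+\theta\le2\omega$. Such a $c$ exists, so $\theta\le2\omega$.

By (B6), the sum of $\sigma_{\nu,W_p}$ is within $\omega+3q^s\omega$ of $1$. By (B1), the sum of every table is then within $3\omega+3q^s\omega\le4R\omega=\delta/5$ of $1$. Normalize the tables to probability distributions. Each changes by at most $\delta/5$ in $\ell_1$ norm.

After normalization, every image relation has $\ell_1$ error at most $R\omega+2\delta/5<\delta$. The mass of $\sigma_{\nu,W_p}$ outside $T$ is at most $2R\omega+\delta/5<\delta$. The same bound holds for the mass of $\sigma_{\mathrm{root},\{p\}}$ outside $\tau(p)$. Proposition 2 gives an exact cover, a contradiction. ∎

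### 3.3 Composing the Blocks

We arrange copies of the block in $t$ levels. Level 1 is a single block with input $x_1$. Each outlet at a level $j<t$ is the input of its own block at level $j+1$.

An outlet at level $t$ is specified by a sequence of $t$ probes and a sequence of $t$ elements of $\mathbb F_q^s$. For each sequence of probes, add a *total equation*: $x_1$ equals the sum of the corresponding $q^{st}=R^s$ outlets at level $t$. There are at most $R^2$ total equations, and each is implied by (B6).

**Proposition 4.** *This sum system has length $N$ with $R^s\le N\le R^{s+3}$. Moreover:*

1. *A solution with values in $[0,1]$ can be computed in polynomial time.*
2. *If an exact cover exists, there is a 0/1 solution in which at most $R^3$ equations have a head of value $1$.*
3. *If no exact cover exists, then in every $\gamma$-solution some total equation has at least $R^{s-3}$ terms of value at least $\gamma$.*

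*Proof.* A block has at most $q^{s+2}$ outlets, so there are at most $2q^{(s+2)(t-1)}\le R^{s+2}/2$ blocks. Hence $N\le R^{s+3}/2+R^{s+2}\le R^{s+3}$. One total equation already has $R^s$ terms.

(1) In each block, set $z'$ and all tables $\psi,\sigma,\pi$ to zero. Set $\theta$ and all outlets to $z/q^s$.

(2) Fix an exact cover. Set every block with input $0$ to zero. In a block with input $1$, put $z'=1$ and $\theta=0$. Let each table be the point mass given by the cover, where a node carries the sum of the selected polynomials below it. Each probe then has exactly one outlet of value $1$. At most $2q^{2(t-1)}\le R^2/2$ blocks have input $1$. Thus at most $R^3/2+R^2\le R^3$ equations have a head of value $1$.

(3) At level $j\le t$, a block with input $z\ge\omega^{j-1}$ has errors at most $\gamma\le\omega z$. By Proposition 3, it has at least $q^{s-1}$ outlets of value at least $\omega^j$. By induction, at least $R^{s-1}$ outlets at level $t$ have value at least $\gamma$. They are shared among at most $R^2$ total equations. ∎

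## 4 The Cutting-Stock Construction

We first use partial sums to turn many positive terms into many separated values. We then choose positions at which such values cannot be interpolated. Finally, we build the items and the demands.

### 4.1 Equations with Three Terms

For each equation $x_c=x_{i_1}+\dots+x_{i_\ell}$, introduce new variables $P_1,\dots,P_{\ell-1}$ and $\bar P_1,\dots,\bar P_\ell$. Let $P_0$ stand for $x_0$ and $P_\ell$ for $x_c$. Replace the equation by the following equations, for $1\le j\le\ell$:

$$P_{j-1}+x_{i_j}+\bar P_j=1, \tag{4.1}$$
$$\bar P_j+P_j+x_0=1. \tag{4.2}$$

Treat $x_0$ and $x_1$ as variables, subject to $x_0+x_0+x_0=0$ and $x_1+x_0+x_0=1$. We call the result the *triple system*.

The order matters for interval partitions. List the two equations just given first, in that order, then all equations (4.1), then all equations (4.2). List the original variables first, then all new $P_j$, then all $\bar P_j$. Within each new family, sort by original equation and then by $j$.

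There are $E=2N+2$ equations and at most $4N+2\le R^{s+4}$ variables. We now call all the variables $x_0,x_1,\dots$, and write equation $e$ as
$$x_{v(e,1)}+x_{v(e,2)}+x_{v(e,3)}=d_e,\qquad d_e\in\{0,1\},\quad 1\le e\le E .$$
Put $\eta=\gamma/(40N)$.

**Proposition 5.** *The triple system has a solution with values in $[0,1]$, computable in polynomial time. Moreover:*

1. *If an exact cover exists, there is a 0/1 solution for which each of the four sequences $(x_v)_v$ and $(x_{v(e,j)})_e$, $j=1,2,3$, changes value $O(R^3)$ times.*
2. *Suppose that no exact cover exists. Let $\mathbf x$ satisfy each equation up to an error of $\eta$, with all $x_v\ge-\eta$. Then some $R^{s-3}$ variables have values in $[-1,2]$ that are pairwise at least $\gamma/2$ apart.*

*Proof.* A solution of the sum system in $[0,1]$ extends by taking $P_j$ to be the partial sums and $\bar P_j=1-P_j$. The first assertion follows from Proposition 4(1).

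(1) Extend the solution of Proposition 4(2). Call an original equation *active* if its head has value $1$. An active equation has exactly one term of value $1$, and an inactive one has none. So $O(R^3)$ original variables equal $1$.

For an inactive equation, all $P_j$ are $0$ and all $\bar P_j$ are $1$. The three values are then always $(0,0,1)$ in (4.1) and $(1,0,0)$ in (4.2). For an active equation, $P_j$ switches from $0$ to $1$ once. Each active equation therefore adds $O(1)$ changes to each sequence.

(2) The first two equations give $|x_0|\le\eta/3$ and $|x_1-1|\le2\eta$. Subtracting (4.1) from (4.2) gives $|P_j-P_{j-1}-x_{i_j}|\le3\eta$.

Define $\hat x_0=0$, $\hat x_1=1$, and $\hat x_v=\max(x_v,0)$ for the other original variables. Each value moves by at most $2\eta$. Hence
$$|P_j-(\hat x_{i_1}+\dots+\hat x_{i_j})|\le\eta+5j\eta\le6N\eta<\gamma/4. \tag{4.3}$$
Taking $j=\ell$ shows that $\hat{\mathbf x}$ satisfies the sum system with errors at most $8N\eta=\gamma/5$.

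By Proposition 4(3), some total equation has $R^{s-3}$ terms with $\hat x_{i_j}\ge\gamma$. The partial sums of $\hat{\mathbf x}$ at these indices lie in $[0,1+\gamma/5]$ and are pairwise at least $\gamma$ apart. By (4.3), the corresponding variables $P_j$ are as required. ∎

### 4.2 Positions that Resist Interpolation

Separated values alone are not enough, since they could all lie on one sloping line. We therefore place the variables on a Cantor-type set.

Let $\Gamma=\lceil13R^3/\gamma\rceil$. For $0\le v<R^{s+4}$, write $v$ in base $R$, and let $\kappa(v)$ be the number with the same digits in base $\Gamma$. The map $\kappa$ is increasing, and $\kappa(v)<\Gamma^{s+4}=R^{O(1)}$. If $j$ is the highest digit position at which $v$ and $v'$ differ, then $\Gamma\ge 2R$ gives

$$
\Gamma^j/2\le|\kappa(v)-\kappa(v')|\le R\,\Gamma^j. \tag{4.4}
$$

We use Markov's polynomial inequality [9]. If a polynomial $\phi$ of degree at most $D$ satisfies $|\phi|\le M$ on an interval $J$ of length $|J|>0$, then $|\phi'|\le2D^2M/|J|$ on $J$.

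**Proposition 6.** *Let $\phi$ be a real polynomial of degree at most $R$. Let $V$ be a set of indices such that the values $\phi(\kappa(v))$, $v\in V$, lie in $[-1,2]$ and are pairwise at least $\gamma/2$ apart. Then $|V|\le R^2$.*

*Proof.* We may assume that $\phi$ is not constant. The set where $(\phi+1)(\phi-2)\le0$ is a union of at most $R$ compact intervals. It suffices to show that each such interval $J$ contains at most $R$ of the points $\kappa(v)$, $v\in V$.

Suppose that $J$ contains more. Markov's inequality for $\phi-1/2$ gives $|\phi'|\le3R^2/|J|$ on $J$. Any two of our points in $J$ are therefore at a distance between $\gamma|J|/(6R^2)$ and $|J|$. The ratio of any two such distances is at most $6R^2/\gamma$.

Let $j$ be the highest digit position at which the indices of these points do not all agree. Two of them differ at position $j$, so their distance is at least $\Gamma^j/2$. Since there are more than $R$ indices, two others share their digit at position $j$ (the two pairs may overlap). Then $j\ge1$, and by (4.4) the second distance is at most $R\Gamma^{j-1}$. The ratio is at least $\Gamma/(2R)>6R^2/\gamma$, a contradiction. ∎

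### 4.3 Items, Patterns and Demands

We identify each item with an integer *offset* $u$; its weight will be $C/3+u$. Put $\Lambda=100E^2$ and $H=1000\Lambda\Gamma^{s+4}$.

**Main items.** Each variable $x_v$ has a *variable item* $h(v)$, and each equation $e$ has three *occurrence items* $o(e,j)$:

$$
\begin{aligned}
h(v)&=-4H+\Lambda\kappa(v), & o(e,1)&=H+10e,\\
o(e,2)&=H+30Ee, & o(e,3)&=-2H-(10+30E)e-d_e .
\end{aligned} \tag{4.5}
$$

These offsets are distinct. Each is within $H/1000$ of $cH$ for some $c\in\{-4,1,-2\}$, called its *centre*.

**Auxiliary items.** A *link* is a pair $(v,o)$ of one of two kinds:

- a *copy link* $(v(e,j),o(e,j))$, for each $e$ and $j$;
- a *sign link* $(v,o(1,1))$, for each variable $x_v$.

The *anchor* of a link $(v,o)$ is the integer $-h(v)-o-1$. The auxiliary items form the smallest set of integers that contains $0$, $\pm1$ and all anchors, and that contains $-\lfloor u/2\rfloor$ and $-\lceil u/2\rceil$ whenever it contains $u$ with $|u|\ge2$.

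After $j$ halvings, an anchor $u$ yields only the floor or the ceiling of $(-1/2)^ju$. Each anchor thus generates $O(\log H)$ items. Every auxiliary item is within $H/250$ of $cH$, for a centre $c$ that is $0$ or of the form $\pm3\cdot2^i$ with $i\in\mathbb Z$. Anchors have centre $3$ or $6$, and all other auxiliary items have their centre in $[-3,3/2]$. Auxiliary centres are at distance at least $1/4$ from main centres. Hence no auxiliary item equals a main item or lies between two main items with the same centre.

**Weights.** Let $U$ be the largest offset. It is an anchor with centre $6$, and every offset lies in $[-U,U]$. Set
$$C=15U,\qquad w(u)=5U+u .$$
All weights lie in $[4U,6U]\subset(C/4,C/2)$. Any two items fit in a bin, and no four do. Three items fit exactly when their offsets have a sum $-\Delta\le0$, and $\Delta$ is then the waste.

The *equation triple* $\{o(e,1),o(e,2),o(e,3)\}$ has waste $d_e$. The *link triple* $\{h(v),\,o,\,-h(v)-o-1\}$ of a link $(v,o)$ has waste $1$.

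**Demands.** Let $\mathcal U$ be the following set of patterns, written as multisets:

- all equation triples, and the triples of all copy links;
- $\{u,-\lfloor u/2\rfloor,-\lceil u/2\rceil\}$, for each auxiliary item with $|u|\ge2$;
- $\{0,0,0\}$, $\{1,-1,0\}$ and the pair $\{U,U\}$.

Define
$$
B=\lceil132U^2/\eta\rceil,\qquad \mathbf b=B\sum_{\mathbf a\in\mathcal U}\mathbf a. \tag{4.6}
$$
Every item occurs in a pattern of $\mathcal U$, so every demand is at least $B\ge3$. In particular, imposing $a_i\le b_i$ on patterns would not change the model.

The next statement shows that main items occur in no unintended, nearly full patterns.

**Proposition 7.** *A triple with waste $0$, $1$ or $2$ that contains a main item is an equation triple or a link triple.*

*Proof.* The sum of the three centres has absolute value at most $3/250+2/H<1/16$. We distinguish cases by the number of main items, counted with multiplicity.

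*One main item.* Take auxiliary centres $c,c'$ with $|c|\ge|c'|$ and $c\ne0$. Then
$$|c+c'|/|c|\in\{0,\tfrac12,\tfrac32,2\}\cup[\tfrac34,\tfrac54].$$
So a sum of two auxiliary centres is zero or has absolute value in $2^i[9/8,15/8]$ for some $i\in\mathbb Z$. This absolute value is at distance at least $1/16$ from $1$, $2$ and $4$. The case is impossible.

*Two main items.* Their centres sum to $2,-1,-3,-4,-6$ or $-8$. An auxiliary centre is at distance at least $1/4$ from $-2,1,4$ and $8$, so the sum is $-3$ or $-6$. The main items are then some $h(v)$ and an occurrence item $o$. The third item is the anchor of a link $(v',o')$ in which $o'$ has the same centre as $o$. The condition on the waste gives
$$|\Lambda(\kappa(v)-\kappa(v'))+o-o'|\le1 .$$
Since $|o-o'|\le41E^2<\Lambda-1$, we get $v=v'$. Distinct occurrence items differ by at least $10$, so $o=o'$. The triple is a link triple.

*Three main items.* The centres must be $1,1,-2$. The items are $H+10i$, $H+10i'$ and some $o(e,3)$, with
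$$i,i'\in\{1,\dots,E\}\cup\{3E,6E,\dots,3E^2\}.$$
The condition on the waste forces $i+i'=e+3Ee$. Two numbers from the first set have too small a sum. Two from the second set have a sum divisible by $3E$. So there is one from each set, and reduction modulo $3E$ gives $\{i,i'\}=\{e,3Ee\}$. This is the triple of equation $e$. ∎

### 4.4 Optimal and Nearly Optimal Dual Solutions

Any dual vector can be written uniquely as

$$
y(u)=\frac13+\frac{u+g(u)}{6U}. \tag{4.7}
$$

In these coordinates, the constraint of a triple with waste $\Delta$ says that its three values of $g$ sum to at most $\Delta$.

**Proposition 8.** *Let $\mathbf x$ be a solution of the triple system with values in $[0,1]$. Define*
$$g(h(v))=1-x_v,\qquad g(o(e,j))=x_{v(e,j)},\qquad g(u)=0\ \text{ for auxiliary }u.$$
*Then (4.7) is an optimal solution of (2.1), and $\mathrm{OPT}_{\mathrm{CG}}=B|\mathcal U|$.*

*Proof.* We have $|u+g(u)|\le U$ for every item, so $1/6\le y(u)\le1/2$. This settles nonnegativity and all patterns with at most two items.

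Since $g\le1$, triples with waste at least $3$ satisfy their constraints. So do triples of auxiliary items. By Proposition 7, only equation triples and link triples remain. Equation triples and copy link triples are tight. For a sign link, the sum is $1-x_v+x_0=1-x_v\le1$. Thus $\mathbf y\in\mathcal P$.

The other patterns of $\mathcal U$ are tight as well: the auxiliary triples have no waste, and $y(U)=1/2$. Hence $\mathbf b^\top\mathbf y=B|\mathcal U|$. Using each pattern of $\mathcal U$ exactly $B$ times gives a packing with that many bins. Weak duality proves optimality. ∎

**Proposition 9.** *Let $\mathbf y\in\mathcal P$ satisfy $\mathbf b^\top\mathbf y>B|\mathcal U|-1$. Define $g$ by (4.7), and put $x_v=1-g(h(v))$. Then $\mathbf x$ satisfies each equation of the triple system up to an error of $\eta$, and all $x_v\ge-\eta$.*

*Proof.* By (4.6), the nonnegative slacks $1-\mathbf a^\top\mathbf y$, $\mathbf a\in\mathcal U$, sum to less than $1/B$. Put $\xi=6U/B$. On each triple of $\mathcal U$ with waste $\Delta$, the sum of $g$ lies in $[\Delta-\xi,\Delta]$. The pair $\{U,U\}$ gives $|g(U)|\le\xi/2$.

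We first bound $g$ on auxiliary items. The triple $\{0,0,0\}$ gives $|g(0)|\le\xi/3$. We claim that every nonzero auxiliary item satisfies
$$|g(u)-u\,g(1)|\le(3|u|-1)\xi. \tag{4.8}$$
This is trivial for $u=1$, and follows from $\{1,-1,0\}$ for $u=-1$. For $|u|\ge2$, the other two items $u',u''$ of its halving triple are nonzero and satisfy $u'+u''=-u$ and $|u'|+|u''|=|u|$. By induction on $|u|$, the error is at most $\xi+(3|u|-2)\xi$, which proves (4.8).

Applying (4.8) to $U$ gives $|g(1)|\le3\xi$. Therefore $|g(u)|\le6U\xi$ for every auxiliary item.

The copy links now give $|g(o(e,j))-x_{v(e,j)}|\le7U\xi$. The equation triples then show that each equation holds up to an error of $22U\xi$. In particular, the first equation gives $x_0\ge-8U\xi$. Finally, the dual constraint of the sign link of $v$ gives
$$x_v\ge g(o(1,1))-6U\xi\ge x_0-13U\xi\ge-21U\xi .$$
By the choice of $B$, we have $22U\xi\le\eta$. ∎

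## 5 Consequences for Split Decisions

### 5.1 Proof of Theorem 1

Take $s=\lceil9/\varepsilon\rceil$, and take $m$ large enough for the estimates below. There are $O(N)$ main items and links, and each link generates $O(\log H)=O(\log R)$ auxiliary items. Also $n\ge E\ge N$. Hence
$$R^s\le n\le R^{s+4}. \tag{5.1}$$

(1) The capacity and the demands are $R^{O(1)}$, and $R=m^{O(1)}$, so the construction is polynomial. Propositions 5 and 8 provide the optimal dual solution and the packing.

(2) Apply Proposition 8 to the 0/1 solution of Proposition 5(1). Then $g$ takes only the values $0$ and $1$. By (4.7), $y$ is an affine function of the weight on $\{g=0\}$ and on $\{g=1\}$. These two groups form an exact partition.

Now sort the items by weight. By (4.5), the main items form four contiguous stretches: the $h(v)$, and the $o(e,j)$ for each $j$. Each stretch is monotone in its index $v$ or $e$. Outside these stretches, $g=0$. By Proposition 5(1), $g$ changes value $O(R^3)$ times. Its maximal constant runs form an exact interval partition with $O(R^3)\le R^9\le n^\varepsilon$ groups.

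(3) Suppose that no exact cover exists. Let $\mathbf y\in\mathcal P$ have $\mathbf b^\top\mathbf y>\mathrm{OPT}_{\mathrm{CG}}-1$. Suppose that, on each of $k$ groups, $\mathbf y$ is a polynomial in the weight of degree at most $n^{\varepsilon/14}$. This includes the affine case. Since $s+4\le14/\varepsilon$, the degree is at most $R$ by (5.1).

Define $\mathbf x$ as in Proposition 9. By Proposition 5(2), some $R^{s-3}$ variables have values in $[-1,2]$ that are pairwise at least $\gamma/2$ apart. For the variable items of any one group, (4.5) and (4.7) show that $x_v$ is a polynomial in $\kappa(v)$ of degree at most $R$. By Proposition 6, each group contains at most $R^2$ of the selected variable items. Thus $k\ge R^{s-5}$. On the other hand,
$$n^{1-\varepsilon}\le R^{(s+4)(1-9/s)}<R^{s-5}.$$
So $k>n^{1-\varepsilon}$, as required. ∎

### 5.2 No Efficient Rule Is Competitive

**Corollary 1.** *Assume P ≠ NP and fix $\varepsilon\in(0,1)$. The following statements hold even when the instance is written in unary and comes with an optimal packing and an optimal dual solution.*

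1. *No polynomial algorithm finds a gap-closing partition with at most $n^{1-\varepsilon}$ groups on all instances that have both an exact partition with two groups and an exact interval partition with at most $n^\varepsilon$ groups.*
2. *The least number of groups in an exact partition cannot be approximated within a factor $n^{1-\varepsilon}$ in polynomial time. The same holds for gap-closing partitions, and for the interval versions of both problems.*

*Proof.* The instances of Theorem 1 have polynomial unary size and $O(n^3)$ patterns. Thus $\mathrm{lb}(G)$ is computable in polynomial time for any $G$.

For (1), run the supposed algorithm on such an instance for its allotted time, and test its output. By Theorem 1, it returns a gap-closing partition with at most $n^{1-\varepsilon}$ groups exactly when an exact cover exists.

For (2), apply Theorem 1 with $\varepsilon/2$. Each of the four minima is at most $n^{\varepsilon/2}$ in one case and greater than $n^{1-\varepsilon/2}$ in the other. ∎

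Iteration $k$ of 2IDA uses $k$ groups. Unless P = NP, every deterministic polynomial implementation therefore has instances on which its aggregated bound does not close the gap within $n^{1-\varepsilon}$ iterations, although $n^\varepsilon$ well-chosen threshold splits would give the exact optimum.

### 5.3 Tightness

Three elementary facts show how little room remains in Theorem 1.

**Proposition 10.**

1. *Every instance has an exact interval partition with $\lceil n/2\rceil$ groups, found by sorting.*
2. *For fixed $k$ and weights greater than $C/4$, the best interval partition with at most $k$ groups can be found in polynomial time.*
3. *If all weights exceed $C/3$, an exact partition with at most three groups can be found in polynomial time.*

*Proof.* (1) Group consecutive items in pairs. Any values at two distinct weights lie on a line, so (2.2) imposes no restriction.

(2) Enumerate the $O(n^{k-1})$ interval partitions and solve (2.2) for each.

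(3) Patterns have at most two items, and the vertices of $\mathcal P$ are half-integral by the classical argument for stable set relaxations [11]. Indeed, add $\zeta$ to all coordinates in $(0,1/2)$ and subtract $\zeta$ from all coordinates in $(1/2,1)$. This preserves every tight constraint, so it preserves feasibility for small $\zeta$ of either sign. A vertex therefore has no such coordinates. Compute an optimal vertex and group the items by its values $0$, $1/2$ and $1$. ∎

By (1), the exponent in Corollary 1 is optimal. By (2), unless P = NP, the two groups in Theorem 1 cannot be replaced by one, and the $n^\varepsilon$ intervals cannot be replaced by a constant number. By (3), the hardness disappears when every weight exceeds $C/3$.

**Remark 1.** Theorem 1 concerns closing the gap. It guarantees a loss of one bin out of polynomially many. It does not prevent a few groups from giving a small *relative* error, as observed in the experiments of [13].

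## 6 Conclusions and Perspectives

The existence of a small exact aggregation does not make one accessible. Unless P = NP, no polynomial method can guarantee to close the gap with $n^{1-\varepsilon}$ groups, even on instances where two groups are exact and the full linear program is easy to solve. Splitting heuristics can still be improved in practice, but a much better worst-case guarantee relative to the best splits requires additional assumptions.

Our instances rely on a large optimal dual face. If the dual optimum is unique, a smallest exact interval partition can be read from it greedily. It would be useful to know which intermediate assumptions, such as a bound on the dimension of this face, allow competitive splitting rules.
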